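# On Recurrence Formulas over Sibling Leaves for Computing the Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalizing sum in the stochastic complexity of a multinomial variable obeys a three-term recurrence over the number of values. The recurrence proposed for a predictor of a Naive Bayes model has an order that grows with the data size. We ask how many predictors must change their sizes together before a recurrence of bounded order exists, and we answer this for every Bayesian tree with at least three nodes, each having at least two values. Let the sizes of $s$ leaves attached to a common node with $L$ values vary, and fix all other sizes. Then the normalizing sum satisfies a homogeneous linear recurrence in these sizes, with polynomial coefficients and with order independent of the data size, if and only if $s\ge L$. For $s<L$, sums with different multisets of leaf sizes are linearly independent over the rational functions of the data size. For fixed $s\ge L$, the table of all sums with leaf sizes up to $N$ can be filled from $O(N^{L-1})$ of its entries, and this exponent is optimal for linear formulas whose coefficients are rational in the data size.

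## 1. Introduction

In Minimum Description Length model selection [11], models are compared by the *stochastic complexity* of the data. This is the code length under the normalized maximum likelihood distribution [12]:

$$SC(\mathbf x^n\mid\mathcal M)=-\log\frac{P(\mathbf x^n\mid\hat\theta(\mathbf x^n),\mathcal M)}{\sum_{\mathbf y^n}P(\mathbf y^n\mid\hat\theta(\mathbf y^n),\mathcal M)}.\tag{1}$$

The hard part is the *normalizing sum* in the denominator, which ranges over all data tables with $n$ rows. For one multinomial variable with $K$ values we denote it by $\mathcal C(K,n)$. With $0^0=1$ and $\mathcal C(K,0)=1$, its generating function is

$$\sum_{n\ge0}\mathcal C(K,n)n^n\frac{z^n}{n!}=\mathcal B(z)^K,\qquad \mathcal B(z)=\sum_{n\ge0}n^n\frac{z^n}{n!}.\tag{2}$$

Kontkanen and Myllymäki [5] proved that

$$\mathcal C(K+2,n)=\mathcal C(K+1,n)+\frac nK\,\mathcal C(K,n),\qquad K\ge1,\tag{3}$$

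so that each further alphabet size costs a constant number of operations. A related recursion holds when every value is required to occur [10].

For Naive Bayes models and Bayesian forests there are exact algorithms based on convolutions [7, 8]. The closest work to ours is that of Mononen and Myllymäki [9]. They conjectured that the $(n+1)$st difference with respect to the size of any one predictor annihilates the Naive Bayes sum, and they observed similar behaviour at the leaves of Bayesian trees. The conjecture is true, as we note after (6). However, that recurrence helps only when the alphabet is larger than the data.

We look for a counterpart of (3), whose order does not depend on $n$, and we allow several leaves to change size at once. Take a tree with at least three nodes and no one-valued variables, and consider leaves attached to a node with $L$ values. We show that $L$ such leaves always admit a recurrence (Theorem 1), and that fewer never do (Theorem 4).

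The existence proof is a dimension count in the tradition of Sister Celine's technique [14], which has been extended to Abel-type sums (see [4]) and other non-holonomic sums [2]. Such counts give only sufficient conditions. Most of our work goes into the converse, for which we study the denominators of the normalizing sums.

## 2. Recurrence Relations over Sibling Leaves

Throughout, $\mathcal T$ is a Bayesian tree with at least three nodes, each having at least two values. A *leaf* is a node of degree one in the undirected tree, and the other nodes are *inner*. We fix an inner node $v$ with $L$ values and with $m\ge1$ adjacent leaves, whose sizes are $K_1,\dots,K_m$. The sizes $\mathbf K=(K_1,\dots,K_s)$ are free, where $1\le s\le m$, and all other sizes in the tree are fixed. The normalizing sum is $\mathcal C_{\mathcal T}(\mathbf K,n)$. If $v$ is the only inner node, this is a Naive Bayes model with $L$ classes and $m\geq 2$ predictors.

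By a *recurrence* we mean an identity

$$\sum_{\mathbf j\in\{0,\dots,J\}^s}\pi_{\mathbf j}(\mathbf K,n)\,\mathcal C_{\mathcal T}(\mathbf K+\mathbf j,n)=0\qquad(K_i\ge2,\ n\ge1),\tag{4}$$

where $J$ is a constant and the $\pi_{\mathbf j}$ are polynomials, not all zero. We exclude trees with two nodes because their sum is $\mathcal C(LK_1,n)$, which inherits a recurrence from (3).

For a data table and a node $u$, let $h_{u,a}$ be the number of rows in which $u$ has value $a$, and put $\phi_u=\prod_a h_{u,a}^{h_{u,a}}$. For an edge $e$, define $\phi_e$ in the same way from the joint counts of its two ends. If $d_u$ is the degree of $u$, the maximized likelihood is

$$n^{-n}\prod_e\phi_e\prod_u\phi_u^{1-d_u},\tag{5}$$

whichever node is the root. Suppose that $e$ joins $u$ to a leaf of size $K$. Summing $\phi_e$ over the column of that leaf gives $\phi_u\prod_a\mathcal C(K,h_{u,a})$. Hence

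$$\mathcal C_{\mathcal T}(\mathbf K,n)=\sum_{h_1+\dots+h_L=n}W(h_1,\dots,h_L)\prod_{i=1}^s\prod_{l=1}^L\mathcal C(K_i,h_l),\tag{6}$$

where $W$ does not depend on $\mathbf K$. In particular, the sum is symmetric in $\mathbf K$. By (2), $\mathcal C(K,h)$ is a polynomial of degree $h$ in $K$. So (6) has degree at most $n$ in each $K_i$, which gives the difference equation conjectured in [9].

### 2.1. A Parent with L Values

**Theorem 1** *For every $L\ge2$ there is a recurrence in $K_1,\dots,K_L$, with $J=2^{L^2}(L^2/2)^{L-1}$ and with coefficients in $\mathbb Q[K_1,\dots,K_L,n]$, that is satisfied by every sum of the form (6) with $s\ge L$. Its coefficients do not all vanish identically at any fixed $n$.*

**Proof 1** Iterating (3) gives

$$\mathcal C(K+j,h)=A_j(K,h)\,\mathcal C(K,h)+\tilde A_j(K,h)\,\mathcal C(K+1,h).$$

Here $A_j$ and $\tilde A_j$ are polynomials of degree at most $j/2$ in $h$. Their coefficients are rational in $K$ and have no poles for $K\ge1$. For $\mathbf j\in\{0,\dots,J\}^L$ and indeterminates $X_{il},Y_{il}$, put

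$$\Pi_{\mathbf j}=\prod_{i=1}^L\prod_{l=1}^L\bigl(A_{j_i}(K_i,h_l)X_{il}+\tilde A_{j_i}(K_i,h_l)Y_{il}\bigr),\qquad h_L=n-h_1-\dots-h_{L-1}.$$

These polynomials involve at most $2^{L^2}$ monomials in the $X_{il},Y_{il}$, and they have degree at most $L^2J/2$ in $h_1,\dots,h_{L-1}$. Over $\mathbb Q(K_1,\dots,K_L,n)$ they therefore span a space of dimension at most

$$2^{L^2}(L^2J/2+1)^{L-1}\le J(J+1)^{L-1}<(J+1)^L.$$

Thus there is a nontrivial relation $\sum\pi_{\mathbf j}\Pi_{\mathbf j}=0$. We may take the $\pi_{\mathbf j}$ to be polynomials without a common factor, which gives the last claim. Now substitute $X_{il}=\mathcal C(K_i,h_l)$ and $Y_{il}=\mathcal C(K_i+1,h_l)$, multiply by the remaining factors in (6), and sum over $h_1,\dots,h_L$. □

The recurrence does not depend on $W$. It therefore holds also in any Bayesian network that has $L$ childless nodes with a common parent set of $L$ configurations.

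### 2.2. A Binary Parent

The bound on $J$ is large. For $L=2$, one extra leaf gives an explicit formula. Let $n=h_1+h_2$, $\rho=h_1h_2$, $x_K=\mathcal C(K,h_1)$ and $y_K=\mathcal C(K,h_2)$. Put

$$F_K=x_Ky_K,\quad U_K=x_Ky_{K+1}+x_{K+1}y_K,\quad V_K=h_1x_Ky_{K+1}+h_2x_{K+1}y_K.$$

From (3) we get

$$F_{K+2}=F_{K+1}+\frac{V_K}K+\frac{\rho F_K}{K^2},\quad U_{K+1}=2F_{K+1}+\frac{V_K}K,\quad V_{K+2}=nF_{K+2}+\frac{\rho\,U_{K+1}}{K+1}.$$

Eliminating $U$ and $V$ yields $\rho^2F-\rho\,\beta F+\alpha F=0$, where $S$ is the shift $K\mapsto K+1$ and

$$\beta=K^2\Bigl(S+\frac{2K+3}{K+2}S^2\Bigr),\qquad \alpha=K^2(K+1)\bigl((K+2)(S^4-S^3)-nS^2\bigr).$$

For example, with $(h_1,h_2)=(2,1)$ and $K=1$ the identity reads $4-55+51=0$.

All the vectors $(F_K,\beta F_K,\alpha F_K)$ thus lie in one plane, so any three of them have determinant zero. Let $\alpha_i,\beta_i$ be these operators in the variable $K_i$. They do not involve $\rho$, so we can sum over $h_1,h_2$. For $L=2$ and $s\ge3$ we obtain

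$$\det\begin{pmatrix}1&\beta_1&\alpha_1\\1&\beta_2&\alpha_2\\1&\beta_3&\alpha_3\end{pmatrix}\mathcal C_{\mathcal T}(\mathbf K,n)=0.\tag{7}$$

After clearing denominators, this is a recurrence with 33 terms and of order four in each of the three sizes.

## 3. Generating Functions in the Naive Bayes Case

To prove the converse, we must exclude identities that hold for the sum (6) without holding term by term. We first study the series

$$\mathcal E_{\mathbf K}(z)=\sum_{n\ge0}\mathcal C(K_1,n)\cdots\mathcal C(K_m,n)\,n^n\frac{z^n}{n!},\tag{8}$$

whose powers generate the Naive Bayes sums [7].

Let $\mathcal A=\mathbb Q[h,q]$, and define polynomials $c_K=a_K(h)+b_K(h)q$ by

$$c_1=1,\qquad c_2=q,\qquad c_{K+2}=c_{K+1}+\frac hK\,c_K.\tag{9}$$

Then $b_K(0)=1$ for $K\ge2$, and $\mathcal C(K,n)=c_K(n,\mathcal C(2,n))$ by (3). Define a linear map on $\mathcal A$ by

$$\Lambda(g)=\sum_{n\ge0}g(n,\mathcal C(2,n))\,n^n\frac{z^n}{n!}.$$

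Thus $\Lambda(c_K)=\mathcal B^K$, and $\mathcal E_{\mathbf K}=\Lambda(g_{\mathbf K})$ with $g_{\mathbf K}=c_{K_1}\cdots c_{K_m}$.

### 3.1. Algebraic Independence

Let $p$ be an odd prime and $\nu$ the $p$-adic valuation. We use three facts.

**(A)** The number $t(K,h)=h^h\mathcal C(K,h)$ is an integer, by (2). Also $\nu(h!)\le h/(p-1)$.

**(B)** If $x=p^k$ with $k\ge1$, then $\nu(t(2,x))=\nu(x!)$. Indeed, Lagrange inversion gives $[z^x]\mathcal B^2=[w^x]e^{xw}/(1-w)$, which is the classical formula $t(2,x)=x!\sum_{j=0}^x x^j/j!$. Every term $x^j/j!$ with $j\ge1$ has positive valuation.

**(C)** If $\Psi\in\mathbb Q_p[[X]]$ converges near $0$ and $\nu(\Psi(p^k))/k\to\infty$, then $\Psi=0$. Otherwise its lowest term would determine $\nu(\Psi(p^k))$ for large $k$, and this valuation would be $O(k)$.

Sibuya and Sperber [13] showed that a power series with algebraic coefficients that solves an algebraic differential equation has a positive $p$-adic radius of convergence; see also [6]. We borrow the idea of using $p$-adic divergence as an obstruction. Since we need a joint statement for infinitely many series, we argue directly.

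**Theorem 2** *The series $\mathcal B$ and $G_{j,\mu}=\Lambda(h^jq^\mu)$, for $j\ge0$ and $\mu\ge2$, are algebraically independent over $\mathbb Q$.*

**Proof 2** Suppose that $P$ is a nonzero polynomial of least total degree that vanishes at these series. A nonconstant series is transcendental over $\mathbb Q$, so some $G_{j,\mu}$ occurs in $P$. Let $\tau\ge2$ be the largest $\mu$ that occurs, and let $P_j(z)$ be the series obtained by evaluating $\partial P/\partial G_{j,\tau}$.

Fix $r\ge0$, take $p=5$ and $x=5^k$, and let $k\to\infty$. By (A), for $h\ge1$,

$$\nu([z^h]\mathcal B)\ge-h/4,\qquad \nu([z^h]G_{j,\mu})\ge-(\mu-1)h\,\nu(h)-h/4.$$

Expand the coefficient of $z^{x+r}$ in the relation as a sum of products of coefficients of the individual series. In each product the indices sum to $x+r<2x$, so at most one of them equals $x$. There are three kinds of terms.

1. The index $x$ belongs to some $G_{j,\tau}$. These terms add up to $\kappa\,Q_r(x)$, where
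$$\kappa=\mathcal C(2,x)^\tau\frac{x^x}{x!},\qquad Q_r(X)=\sum_jX^j[z^r]P_j(z).$$
2. The index $x$ belongs to another series. Such a term has valuation at least $-(\tau-2)kx-x/4-O(1)$.
3. No index equals $x$. Then every positive index has valuation at most $k-1$, and the term has valuation at least $-(\tau-1)(k-1)x-x/4-O(k)$.

For $k\ge\tau-1$, the bound in case 3 holds also in case 2. By (B),

$$\nu(\kappa)=-(\tau-1)(kx-\nu(x!))\le-(\tau-1)(k-\tfrac14)x.$$

Since all the terms sum to zero,

$$\nu(Q_r(x))\ge\tfrac34(\tau-1)x-\tfrac14x-O(k)\ge\tfrac12x-O(k).$$

Now (C) gives $Q_r=0$. This holds for every $r$, so every $P_j(z)$ is zero. But some $\partial P/\partial G_{j,\tau}$ is a nonzero polynomial of smaller degree than $P$, a contradiction. □

Let $\mathcal A_0\subset\mathcal A$ consist of the polynomials of degree at most one in $q$. The span of the $c_K$ contains $1$ and $q$, and by (9) it is closed under multiplication by $h$. So it equals $\mathcal A_0$. Theorem 2 now shows that $\Lambda$ is injective. Moreover, each $\Lambda(g)$ is a polynomial without constant term in the independent generators $\mathcal B$ and $G_{j,\mu}$.

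### 3.2. Linear Independence of Powers

We call $\mathbf K$ *sorted* if $2\le K_1\le\dots\le K_s$.

**Theorem 3** *Let $M\ge s$. The constant $1$ and the series $\mathcal E_{\mathbf K}^M$, for sorted $\mathbf K$, are linearly independent over $\mathbb Q$.*

**Proof 3** If $m=1$, these are distinct powers of $\mathcal B$. Let $m\ge2$, and suppose that $\sum_{\mathbf K\in\mathcal S}\gamma_{\mathbf K}\mathcal E_{\mathbf K}^M$ is constant, where $\mathcal S$ is finite and nonempty and all $\gamma_{\mathbf K}\ne0$. By the preceding remark, the constant is zero.

Call a $\mathbb Q$-linear functional $\lambda$ on $\mathcal A$ *admissible* if it vanishes on $\mathcal A_0$. For such a $\lambda$, Theorem 2 provides a derivation $D$ of $\mathbb Q[\mathcal B,G_{j,\mu}]$ with $D\mathcal B=0$ and $DG_{j,\mu}=\lambda(h^jq^\mu)$. It satisfies $D\Lambda(g)=\lambda(g)$ for all $g$. We apply $M-1$ such derivations to our relation, remove $\Lambda$ by injectivity, and apply one arbitrary functional. This shows that

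$$\sum_{\mathbf K\in\mathcal S}\gamma_{\mathbf K}\,\lambda_1(g_{\mathbf K})\cdots\lambda_M(g_{\mathbf K})=0\tag{10}$$

whenever at most one of the $\lambda_i$ is not admissible.

We will construct $\lambda_1,\dots,\lambda_s$, at most one of them not admissible, whose product is nonzero for exactly one $\mathbf K^*\in\mathcal S$. The polynomial $g_{\mathbf K^*}$ has degree $m\ge2$ in $q$, so some admissible functional is nonzero on it. Using that functional for $\lambda_{s+1},\dots,\lambda_M$ then contradicts (10).

*A counting functional.* Fix $a\ge2$, and put $\xi=c_a$ and $\eta=c_{a+1}$. Running (9) backwards expresses $1$ and $q$ through $\xi$ and $\eta$ over $\mathbb Q(h)$. So $\xi/\eta$ depends on $q$, and the monomials of any fixed degree in $\xi,\eta$ are linearly independent over $\mathbb Q(h)$. Let $H_d\subset\mathcal A$ be the space of forms of degree $d$ in $\xi,\eta$ with coefficients in $\mathbb Q[h]$. Treating $\xi$ and $\eta$ as formal variables, define

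$$\psi_d(F)=\frac{\partial F}{\partial\xi}\Big|_{h=0,\ \xi=\eta=1},\qquad F\in H_d.$$

By (9), every $c_K$ with $K>a$ lies in $H_1$, and its form reduces to $\eta$ at $h=0$. Hence, on a product of $d$ polynomials $c_K$ with $K\ge a$, the functional $\psi_d$ counts the factors with $K=a$.

We have $\partial_q=b_a\partial_\xi+b_{a+1}\partial_\eta$ and $b_a(0)=b_{a+1}(0)=1$. Euler's identity for forms therefore gives $\psi_{d-1}(\partial_qF)=(d-1)\psi_d(F)$. Applying this twice, we see that

$$\psi_d\ \text{vanishes on}\ H_d\cap\mathcal A_0\quad\text{if }d\ge3.\tag{11}$$

*The case $(m,s)\ne(2,2)$.* Let $\mathbf K^*$ be the lexicographically least element of $\mathcal S$. For $1\le i\le s$, take $a=K_i^*$ and $d=s-i+1$, and put

$$f_i=c_{K_1^*}\cdots c_{K_{i-1}^*}\cdot c_{K_{s+1}}\cdots c_{K_m}.$$

Define $\lambda_i$ on $f_iH_d$ by $\lambda_i(f_iF)=\psi_d(F)$. Then $\lambda_i(g_{\mathbf K^*})\ge1$. If $\mathbf K\in\mathcal S$ first differs from $\mathbf K^*$ at position $i$, then $K_i,\dots,K_s>a$, so $\lambda_i(g_{\mathbf K})=0$. Any extensions of the $\lambda_i$ to $\mathcal A$ therefore isolate $\mathbf K^*$.

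An admissible extension exists if $\lambda_i$ vanishes on $f_iH_d\cap\mathcal A_0$. The degree of $f_i$ in $q$ is $m-s+i-1$. If this is at least two, the intersection is zero. If it is zero, then $f_i=1$ and $d=s=m\ge3$, so (11) applies. The degree equals one for at most one $i$, as required.

*The case $m=s=2$.* Let $\sigma$ be the least value of $K_1+K_2$ on $\mathcal S$, and let $N$ be the largest size that occurs in $\mathcal S$. Solve the recurrence in (9) backwards by setting

$$y_{N+1}=0,\qquad y_N=h^N,\qquad y_K=K(y_{K+2}-y_{K+1})/h.$$

By downward induction, $y_K$ vanishes at $h=0$ to order exactly $K$ for $1\le K\le N$. Also $c_K(h,y_2/y_1)=y_K/y_1$. So the functional

$$\lambda_1(g)=[h^{\sigma-2}]\,g(h,y_2/y_1)$$

is nonzero on $g_{\mathbf K}$, for $\mathbf K\in\mathcal S$, exactly when $K_1+K_2=\sigma$.

The coefficient of $q^2$ in $g_{\mathbf K}$ is $b_{K_1}b_{K_2}$. It suffices to show that these products are linearly independent for sorted pairs with sum $\sigma$, because an admissible $\lambda_2$ can then isolate one pair.

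We use the classical triangularity of products of orthogonal polynomials. Put $P_j(w)=w^jb_{j+2}(-w^{-2})$. Then

$$P_0=1,\qquad P_1=w,\qquad wP_j=P_{j+1}+\frac{P_{j-1}}{j+1}\quad(j\ge1).$$

So $P_j$ is monic of degree $j$. For $i\le j$, the lowest term of $P_iP_j$ in the basis $P_0,P_1,\dots$ is a nonzero multiple of $P_{j-i}$. When $i+j=\sigma-4$, the differences $j-i$ are distinct. Hence the products $P_iP_j=w^{\sigma-4}(b_{i+2}b_{j+2})(-w^{-2})$ are linearly independent. □

## 4. Non-Existence of Recurrences in Bayesian Trees

We now turn a linear relation for the tree into a relation among the series $\mathcal E_{\mathbf K}^{L-1}$. The other inner nodes contribute factors of the form $(x-\delta)^{x-\delta}$. To separate these we need a theorem of Ax [1, Theorem 3].

**Proposition 1** *Let $F$ be a differential field of characteristic zero with field of constants $C$. Let $y_i,z_i\in F$ satisfy $z_i\ne0$ and $z_i'=y_i'z_i$ for $1\le i\le N$, where $N\geq1$. If the $y_i$ are linearly independent over $\mathbb Q$ modulo $C$, then $C(y_1,\dots,y_N,z_1,\dots,z_N)$ has transcendence degree at least $N+1$ over $C$.*

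**Theorem 4** *Let $\mathcal T$ be as in Section 2, and let $s<L$. Suppose that $\mathcal S$ is a finite set of sorted vectors, that $\pi_{\mathbf K}\in\mathbb C[n]$, and that*

$$\sum_{\mathbf K\in\mathcal S}\pi_{\mathbf K}(n)\,\mathcal C_{\mathcal T}(\mathbf K,n)=0\tag{12}$$

*for all large $n$. Then every $\pi_{\mathbf K}$ is zero. In particular, there is no recurrence (4).*

**Proof 4** The normalizing sums are rational. By expanding the coefficients in a basis over $\mathbb Q$, we may assume that $\pi_{\mathbf K}\in\mathbb Q[n]$.

Let $I$ be the set of inner nodes and $E$ the set of edges between them, so that $(I,E)$ is a tree. Let $\ell$ be the number of leaves of $\mathcal T$. We write $K_i$ for the size of any leaf $i$, and $i\sim u$ if that leaf is adjacent to $u$. Summing (5) over all leaf columns gives

$$n^n\mathcal C_{\mathcal T}(\mathbf K,n)=\sum_{\mathbf y}\prod_{e\in E}\phi_e\prod_{u\in I}\Bigl(\phi_u^{1-d_u}\prod_{i\sim u}\prod_a t(K_i,h_{u,a})\Bigr),\tag{13}$$

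where $\mathbf y$ runs over the data tables of the inner nodes.

Fix $r\ge1$ and a prime $p>\max(r,2\ell+1)$. Put $x=p^k$ and $n=x+r$, and let $k\to\infty$. Implied constants may depend on everything except $k$ and $\mathbf y$.

*Step 1: the dominant tables.* Call a value of $u$ *frequent* if its count is exactly $x$. Call $\mathbf y$ *regular* if every inner node has a frequent value.

If $u$ has a frequent value, its other counts sum to $r<p$. Then $\phi_u=x^x\phi_u'$, where $\phi_u'$ is a $p$-adic unit. If $u$ has no frequent value, all its positive counts have valuation at most $k-1$. Then

$$\nu(x^x/\phi_u)\ge kx-(k-1)(x+r)=x-O(k).$$

Multiply (13) by $x^{\Delta x}$, where $\Delta=\sum_{u\in I}(d_u-1)$. Each $d_u-1$ is positive, and all factors $\phi_e$ and $t(K_i,h_{u,a})$ are integers. So every irregular term now has valuation at least $x-O(k)$.

In a regular term, each leaf $i$ contributes one factor

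$$t(K_i,x)=t(2,x)\,b_{K_i}(x)+x^xa_{K_i}(x),$$

whose last summand has valuation at least $kx-O(1)$. Let $b_{\mathbf K}$ be the product of the $b_{K_i}$ over all $\ell$ leaves. We obtain

$$x^{\Delta x}n^n\mathcal C_{\mathcal T}(\mathbf K,n)=t(2,x)^\ell\,b_{\mathbf K}(x)\,Z_{\mathbf K}+\varepsilon_{\mathbf K},\qquad\nu(\varepsilon_{\mathbf K})\ge x-O(k),$$

where

$$Z_{\mathbf K}=\sum_{\mathbf y\text{ regular}}\prod_{e\in E}\phi_e\prod_{u\in I}\Bigl((\phi_u')^{1-d_u}\prod_{i\sim u}\ \prod_{a\text{ not frequent}}t(K_i,h_{u,a})\Bigr).$$

By (A), (B) and the choice of $p$, we have $\nu(t(2,x)^\ell)\le x/2$. Thus (12) implies

$$\nu\Bigl(\sum_{\mathbf K}\pi_{\mathbf K}(x+r)\,b_{\mathbf K}(x)\,Z_{\mathbf K}\Bigr)\ge\frac x2-O(k).\tag{14}$$

*Step 2: the form of $Z_{\mathbf K}$.* In a regular table, let $R_u$ be the set of the $r$ rows in which $u$ does not take its frequent value. For $e=uw\in E$, put $\delta_e=|R_w\setminus R_u|$. The two frequent values occur together $x-\delta_e$ times, and the other counts of $e$ are determined by the rows in $R_u\cup R_w$.

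A regular table is specified by its frequent values, the ordered list of the $j\le r|I|$ rows in $\bigcup_uR_u$, and the positions of those rows. The possible lists form a finite set that does not depend on $k$, and there are $\binom{x+r}j$ choices of positions. Therefore

$$Z_{\mathbf K}=\sum_{\boldsymbol\delta\in\{0,\dots,r\}^E}Z_{\mathbf K,\boldsymbol\delta}(x)\prod_{e\in E}(x-\delta_e)^{x-\delta_e},\tag{15}$$

with polynomials $Z_{\mathbf K,\boldsymbol\delta}\in\mathbb Q[X]$ that do not depend on $k$.

We compute the polynomial for $\boldsymbol\delta=\mathbf r=(r,\dots,r)$. Here the sets $R_u$ of adjacent nodes are disjoint. Since $(I,E)$ is a tree, they can be chosen in $\binom{x+r}r\binom xr^{|E|}$ ways. Moreover, $\phi_{uw}=(x-r)^{x-r}\phi_u'\phi_w'$.

Each neighbour of $u$, whether inner or a leaf, thus supplies one factor $\phi_u'$. The total exponent of $\phi'_u$ is $d_u+(1-d_u)=1$, and the sum over the values in the sets $R_u$ factorizes:

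$$Z_{\mathbf K,\mathbf r}(X)=\binom{X+r}r\binom Xr^{|E|}\prod_{u\in I}L_u\,r!\,[z^r]\mathcal E_u^{L_u-1}.\tag{16}$$

Here $L_u$ is the size of $u$, and $\mathcal E_u$ is the series (8) formed from the leaves adjacent to $u$, or $\mathcal B$ if there are none. In particular, $\mathcal E_v=\mathcal E_{\mathbf K}$. The factors with $u\ne v$ do not depend on $\mathbf K$, and they are positive because $L_u\ge2$.

*Step 3: separating the term $\boldsymbol\delta=\mathbf r$.* A term of (15) with some $\delta_e=0$ contains $x^x$, so it can be dropped from (14).

For $1\le\delta\le r$, write $-\delta=\omega_\delta\theta_\delta$ with $\omega_\delta^{p-1}=1$ and $\theta_\delta\in1+p\mathbb Z_p$. Since $\omega_\delta^x=\omega_\delta$, for large $k$ we have

$$(x-\delta)^{x-\delta}=\omega_\delta\,(x-\delta)^{-\delta}\,\Phi_\delta(x),\qquad\Phi_\delta(X)=\exp\bigl(X\log\theta_\delta+X\log(1-X/\delta)\bigr).$$

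The series $\Phi_\delta\in\mathbb Q_p[[X]]$ converges near $0$. By (14) and (C),

$$\sum_{\boldsymbol\delta\in\{1,\dots,r\}^E}\Bigl(\sum_{\mathbf K}\pi_{\mathbf K}(X+r)\,b_{\mathbf K}(X)\,Z_{\mathbf K,\boldsymbol\delta}(X)\Bigr)\prod_{e\in E}\frac{\omega_{\delta_e}\Phi_{\delta_e}(X)}{(X-\delta_e)^{\delta_e}}=0.\tag{17}$$

The $2r$ series $\log(1-X/\delta)$ and $\log\Phi_\delta$ have second derivatives

$$-\frac1{(X-\delta)^2}\qquad\text{and}\qquad\frac1{X-\delta}-\frac\delta{(X-\delta)^2},$$

so they are linearly independent modulo constants. These series and their exponentials lie in the field generated over $\mathbb Q_p$ by the $2r+1$ elements $X$, $\log(1-X/\delta)$ and $\Phi_\delta$. Proposition 1, applied in $\mathbb Q_p((X))$, shows that those $2r+1$ elements are algebraically independent.

Hence the coefficient of each monomial in $\Phi_1,\dots,\Phi_r$ in (17) vanishes. The monomial $\Phi_r^{|E|}$ arises only from $\boldsymbol\delta=\mathbf r$. (If $E$ is empty, this is the only term.) Using (16) and cancelling the nonzero factors that do not depend on $\mathbf K$, we get

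$$\sum_{\mathbf K}\pi_{\mathbf K}(X+r)\,b_{\mathbf K}(X)\,[z^r]\mathcal E_{\mathbf K}^{L-1}=0.\tag{18}$$

This identity in $\mathbb Q[X]$ no longer involves $p$, and it holds for every $r\ge1$.

*Step 4: conclusion.* Suppose that some $\pi_{\mathbf K}$ is nonzero, and let $D$ be the largest degree of the polynomials $\pi_{\mathbf K}b_{\mathbf K}$. The numbers

$$\gamma_{\mathbf K}=[X^D]\,\pi_{\mathbf K}(X+r)\,b_{\mathbf K}(X)$$

do not depend on $r$ and are not all zero. By (18), the series $\sum\gamma_{\mathbf K}\mathcal E_{\mathbf K}^{L-1}$ is constant. Since $L-1\ge s$, this contradicts Theorem 3.

Finally, suppose that a recurrence (4) holds. A nonzero polynomial cannot vanish at all integer vectors with $K_1\ge2$ and $K_{i+1}>K_i+J$. So there is such a vector $\mathbf K$ for which some $\pi_{\mathbf j}(\mathbf K,n)$ is a nonzero polynomial in $n$. The vectors $\mathbf K+\mathbf j$ are then distinct and sorted, and (4) is a nontrivial relation of the form (12). This is impossible. □

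## 5. Using the Recurrences

Suppose that we want to compare many discretizations of the $s$ leaves, so that we need the table of $\mathcal C_{\mathcal T}(\mathbf K,n)$ for $\mathbf K\in\{2,\dots,N\}^s$. Regard each entry as a sequence in $n$, and identify sequences that agree for large $n$. The *rank* of the table is the dimension of the span of its entries over $\mathbb Q(n)$. It is the least number of auxiliary sequences, of any kind, from which all entries follow by linear formulas with coefficients rational in $n$.

**Theorem 5** *If $s<L$, the table has rank $\binom{N+s-2}s$. If $s\ge L$, it has rank $\Theta(N^{L-1})$. In the latter case, for every $n\ge1$, the table can be filled by evaluating $O(N^{L-1})$ entries directly and using $O(1)$ further arithmetic operations per entry. The constants depend only on $L$ and $s$.*

**Proof 5** There are $\binom{N+s-2}s$ sorted vectors in the table, so the first claim follows from symmetry and Theorem 4. If $s\ge L$, we fix all but $L-1$ of the free sizes at $2$. The first claim then bounds the rank from below by $\binom{N+L-3}{L-1}$.

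For the algorithm, fix $n$. In the recurrence of Theorem 1, let $\mathbf j^*$ be the lexicographically largest shift whose coefficient is not identically zero at this $n$. Put

$$Q(k_1,\dots,k_L)=\pi_{\mathbf j^*}(\mathbf k-\mathbf j^*,n)\prod_{i=1}^L\prod_{a=0}^{J-1}(k_i-2-a)(k_i-N+a).$$

This polynomial is nonzero, and its degree is at most a constant $D$ depending only on $L$. For an $L$-element set $H\subseteq\{1,\dots,s\}$, let $\mathbf K_H$ be the corresponding subvector of $\mathbf K$. If $Q(\mathbf K_H)\ne0$, the recurrence in the leaves of $H$ expresses the entry at $\mathbf K$ through a bounded number of lexicographically smaller entries of the table. So we can proceed in lexicographic order and evaluate directly only on the set $\Omega$ of table positions where all the $Q(\mathbf K_H)$ vanish.

We estimate $|\Omega|$ by the footprint argument [3]. By polynomial division, the functions on $\Omega$ are spanned by the monomials that have all exponents below $N-1$ and are not divisible by the leading monomial of any $Q(\mathbf K_H)$. In such a monomial, at most $L-1$ exponents are $D$ or more. Hence

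$$|\Omega|\le\binom s{L-1}D^{s-L+1}N^{L-1}.$$

The same argument over the field $\mathbb Q(n)$, with $n$ an indeterminate, gives the upper bound for the rank. □

For a two-class Naive Bayes model with a fixed number of predictors, a linear number of directly computed sums therefore determines the whole table. These bounds count exact arithmetic operations. The constants from Theorem 1 grow very quickly with $L$, and we make no claim about numerical stability.

## 6. Conclusions

In a Bayesian tree with at least three nodes, each having at least two values, a set of sibling leaves admits a recurrence of bounded order exactly when it has at least as many members as the common neighbour has values. Below this threshold, symmetry is the only source of linear relations over $\mathbb C(n)$. In particular, no single leaf has a counterpart of the multinomial recurrence (3), while any two leaves of a binary node have a joint one.

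Our non-existence proof does not cover joint shifts of leaves attached to different nodes, shifts of the sizes of inner nodes, or networks that are not trees. We also do not know the least possible order of a recurrence at the threshold $s=L$.
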